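# Decomposing Thermodynamic Dissipation of Nonlinear Langevin Systems with State-Dependent Noise via a Continuum of Oscillatory Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sustained oscillations require thermodynamic dissipation, and it is natural to ask how much of it belongs to each frequency. Sekizawa, Ito and Oizumi wrote the housekeeping entropy production rate of a linear Langevin system as a sum of squared frequencies times intensities. They later extended this formula to nonlinear forces by assuming finitely many Koopman modes. Both results require state-independent noise. Here we remove the assumptions on the modes and on the noise. We prove an exact decomposition for every smooth overdamped Langevin system with finite housekeeping dissipation and a positive definite diffusion matrix of at most quadratic growth. It consists of a frequency integral and a drift term, both nonnegative, and is invariant under nonlinear changes of variables. We then prove that the integral cannot be replaced by a sum: for a generic probability density with a given current, no discrete oscillatory mode exists. Genericity holds in the $C^\infty$ topology for planar systems and for the currents of linear Gaussian systems, and in the $C^r$ topology with $r<(d-1)/2$ for arbitrary currents in $d$ dimensions. Finally, under additional conditions on the steady state, we bound the difference between the mode intensities and the measured band power, and determine the weak-noise limit.

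## I. Introduction

Rhythms occur throughout biology, from biochemical clocks to the electrical activity of the cortex. They are usually nonlinear, and the strength of their fluctuations often depends on the state. Stochastic thermodynamics measures their irreversibility by the entropy production rate [1]. This single number does not say which rhythms are responsible for the dissipation.

Sekizawa, Ito and Oizumi [2] resolved it by frequency for linear Langevin systems with Gaussian distributions. They split the housekeeping entropy production rate into contributions of the form (frequency)² × (intensity), and used the result to compare awake and anesthetized brains. The same authors then treated nonlinear forces [3], which is the most general earlier form of the decomposition that we know. There the noise is state-independent, and the Koopman generator of an auxiliary deterministic dynamics is assumed to be well approximated by a finite-dimensional operator. A discrete expansion is also used in Ref. [4]. A different decomposition, through the eigenvalues of the drift, is available for linear steady states [5].

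Three questions remain. Is there an exact decomposition without an assumption on the modes, and with state-dependent noise? How often do discrete modes exist? What do the auxiliary frequencies have to do with the oscillations that one measures?

Our main result, Theorem 1, answers the first question for overdamped systems. It needs only smoothness, finite housekeeping dissipation, and a mild growth condition on the diffusion matrix. For constant noise it follows from the spectral theorem, once the auxiliary dynamics is shown to exist for all times. For state-dependent noise the earlier formula is false even when there are only two Koopman modes. We repair it by comparing velocities through parallel transport in the geometry defined by the noise.

Theorem 2 addresses the second question. If the current is fixed and the density is generic, there is no Koopman eigenfunction with nonzero frequency. For constant noise, the sum over discrete modes then captures none of the dissipation. The theorem holds in the $C^\infty$ topology when the auxiliary dynamics has no ergodic component of positive probability, as in every planar system. It holds in the $C^r$ topology with $r<(d-1)/2$ without that condition.

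Theorem 3 addresses the third question for steady states with suitable moment bounds. For constant noise and a one-sided Lipschitz drift, it compares our intensities with the band power of the noisy trajectories. It also identifies the weak-noise limit, in which spectral lines reappear on a limit cycle. Two solvable examples show separately why each restriction of the earlier results has to be removed.

## II. Background

### A. Langevin equation with state-dependent noise

We consider the Itô equation on $\mathbb R^d$

$$
dX_t=[D_tf_t+\nabla\cdot D_t](X_t)\,dt+\sqrt2\,G_t(X_t)\,dB_t ,\qquad D_t=G_tG_t^\top, \tag{1}
$$

where $f_t$ is the force and $B_t$ is a standard Brownian motion. All variables are even under time reversal. The density obeys

$$
\partial_tp_t=-\nabla\cdot(\nu_tp_t),\qquad \nu_t=D_t(f_t-\nabla\ln p_t). \tag{2}
$$

We fix one time $t$ and omit it from the notation. The system need not be in a steady state. Writing $\langle\cdot\rangle$ for the average over $p$, the entropy production rate is $\sigma=\langle\nu^\top D^{-1}\nu\rangle$.

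### B. Housekeeping entropy production rate and assumptions

The geometric decomposition [6,7] splits the local mean velocity orthogonally as $\nu=\nu^{\rm ex}+\nu^{\rm hk}$. The excess part has the form $D\nabla\phi$, and the housekeeping current $j=p\nu^{\rm hk}$ is divergence free. The housekeeping entropy production rate is

$$
\sigma^{\rm hk}=\langle|w|^2\rangle,\qquad w=G^{-1}\nu^{\rm hk}. \tag{3}
$$

It equals $\sigma$ in a steady state.

We regard $D^{-1}$ as a Riemannian metric, as in Refs. [8,9], and assume the following throughout.

- **(A1)** $G(x)$ is smooth and invertible, and the metric $D^{-1}$ is complete. Completeness holds, for instance, if $\|D(x)\|\le C(1+|x|^2)$.
- **(A2)** The density $p$ is positive and continuous, and $j$ is smooth with $\nabla\cdot j=0$.
- **(A3)** $\sigma^{\rm hk}<\infty$.

By elliptic regularity, (A2) holds whenever $f$ and $p>0$ are smooth.

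### C. Earlier mode decompositions

Suppose that $G$ is constant, $f$ is linear, and $p$ is Gaussian with mean $\bar x$ and covariance $\Sigma$. Then $\nu^{\rm hk}=\sum_k2\pi\mathrm i\chi_k\mathsf F_k(x-\bar x)$, with distinct real frequencies $\chi_k$ and spectral projection matrices $\mathsf F_k$. The main result of Ref. [2] is

$$
\sigma^{\rm hk}=(2\pi)^2\sum_k\chi_k^2J_k, \tag{4}
$$

with $J_k=\operatorname{tr}[G^{-1}\mathsf F_k\Sigma\mathsf F_k^*(G^{-1})^\top]$. Reference [3] obtains Eq. (4) for constant $G$ and nonlinear $f$ when $x$ is a finite sum of vector-valued Koopman eigenfunctions $m_k(x)$. In that case $J_k=\langle m_k^*D^{-1}m_k\rangle$.

## III. Oscillatory modes of the virtual dynamics

### A. Existence of the virtual dynamics

Following Ref. [2], we introduce the virtual dynamics

$$
\frac{dx_s}{ds}=\nu^{\rm hk}(x_s),\qquad x_0=x, \tag{5}
$$

and write $x_s=\varphi_s(x)$. We have imposed no pointwise growth condition on $\nu^{\rm hk}$. Finite dissipation is enough to exclude escape to infinity.

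**Lemma 1.** *Under (A1)–(A3), the solution of Eq. (5) is unique and exists for all $s\in\mathbb R$ for almost every $x$. The flow $\varphi_s$ preserves $p\,dx$.*

The proof is in Appendix A.

### B. Displacement measured in units of the noise

When $D$ varies, velocities at different points must be brought to a common point before they are added. Let $\Gamma^i_{kl}$ be the Christoffel symbols of $D^{-1}$, and put $\Gamma[v]_{il}=\sum_k\Gamma^i_{kl}v_k$. Define

$$
\Omega[v]=G^{-1}\big((v\cdot\nabla)G+\Gamma[v]G\big),\qquad
\frac{dR_s}{ds}=R_s\,\Omega[\nu^{\rm hk}](x_s),\qquad R_0=\mathbb 1. \tag{6}
$$

The columns of $G$ are orthonormal for $D^{-1}$, so $\Omega[v]$ is antisymmetric and $R_s(x)$ is orthogonal. This matrix represents parallel transport from $x_s$ back to $x$. It does not depend on the speed at which the orbit is traversed, and it satisfies $R_{s+s'}(x)=R_s(x)R_{s'}(x_s)$.

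We define the normalized displacement by

$$
y_s(x)=\int_0^sR_{s'}(x)\,w(x_{s'})\,ds'. \tag{7}
$$

This is Cartan's development of the orbit [10]. For constant $G$ we have $R_s=\mathbb 1$ and $y_s=G^{-1}(x_s-x)$.

### C. Projection onto frequency bands

Let $\mathcal H=L^2(p\,dx;\mathbb C^d)$, with inner product $(u,u')=\langle u^*u'\rangle$ and norm $\|\cdot\|$. Set

$$
(U_su)(x)=R_s(x)\,u(x_s). \tag{8}
$$

By Lemma 1 and the composition rule for $R_s$, the operators $U_s$ form a unitary group. For bounded continuous $u$, dominated convergence gives $U_su\to u$ as $s\to0$. Such $u$ are dense, so the group is strongly continuous. Stone's theorem [11] therefore gives a projection-valued measure $\mathsf F$ with

$$
U_s=\int e^{2\pi\mathrm i\chi s}\,\mathsf F(d\chi). \tag{9}
$$

For constant $G$, this is the usual spectral resolution of the Koopman group, including its continuous part [12]. We call an eigenvector of $U_s$ with frequency $\chi\ne0$ a *discrete oscillatory mode*.

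## IV. Decomposition of the housekeeping entropy production rate over a continuum of modes

### A. Main result

**Theorem 1.** *Assume (A1)–(A3). There is exactly one pair, consisting of a number $\sigma^{\rm dr}\ge0$ and a nonnegative measure $J$ on $\mathbb R\setminus\{0\}$ symmetric under $\chi\to-\chi$, such that*

$$
\langle|y_s|^2\rangle=\sigma^{\rm dr}s^2+\int4\sin^2(\pi\chi s)\,J(d\chi)\qquad\text{for all }s. \tag{10}
$$

*This pair satisfies*

$$
\boxed{\;\sigma^{\rm hk}=\sigma^{\rm dr}+(2\pi)^2\int\chi^2\,J(d\chi)\;} \tag{11}
$$

*and has the following properties.*

*(a) Let $\sigma^{\rm hk}(d\chi)=\sigma^{\rm dr}\delta_0(d\chi)+(2\pi\chi)^2J(d\chi)$. Every Borel set $B$ of frequencies satisfies*

$$
\sigma^{\rm hk}(B)=\|\mathsf F(B)w\|^2, \tag{12}
$$

*and the fields $\mathsf F(B)w$ of disjoint bands are orthogonal.*

*(b) Both $\sigma^{\rm dr}$ and $J$ are invariant under every smooth change of variables with smooth inverse. They do not depend on the choice of the factor $G$ of $D$.*

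*(c) If $G$ is constant, then $\sigma^{\rm dr}=0$. If it is also diagonal, then $J=\sum_iJ^{(i)}$, where $J^{(i)}\ge0$ is defined by Eq. (10) for the $i$-th element of $y_s$.*

*(d) Suppose that $G$ is constant and $G^{-1}(x-\bar x)=\sum_ku_k$ in $\mathcal H$, where $U_su_k=e^{2\pi\mathrm i\chi_ks}u_k$ and the $\chi_k$ are distinct. Then $J=\sum_{\chi_k\neq0}\|u_k\|^2\delta_{\chi_k}$. In particular, Eq. (11) contains the decompositions of Refs. [2,3].*

### B. Derivation of the main result

Define a measure by the right-hand side of Eq. (12). Its total mass is $\|w\|^2=\sigma^{\rm hk}$. Its Fourier transform $(w,U_sw)$ is real, so the measure is symmetric. Let $\sigma^{\rm dr}$ be its mass at zero, and let $J$ be its restriction to $\chi\neq0$ divided by $(2\pi\chi)^2$. Then Eq. (11) and (a) hold.

Equations (7)–(9) give

$$
y_s=s\,\mathsf F(\{0\})w+\int_{\chi\ne0}\frac{e^{2\pi\mathrm i\chi s}-1}{2\pi\mathrm i\chi}\,\mathsf F(d\chi)w. \tag{13}
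$$

Taking the squared norm yields Eq. (10).

For uniqueness, let $(c,J')$ be any pair satisfying Eq. (10). Since $\|y_s\|\le|s|\,\|w\|$, dividing by $s^2$ and applying Fatou's lemma as $s\to0$ shows that $c\delta_0+(2\pi\chi)^2J'$ is a finite measure. Differentiating Eq. (10) twice shows that its cosine transform is $\frac12\partial_s^2\langle|y_s|^2\rangle$. A finite symmetric measure is determined by its cosine transform.

For (b), let $x'=\Phi(x)$. The objects $p\,dx$, $\nu$ and $D^{-1}$ transform as a measure, a vector field and a metric. Gradient fields are mapped to gradient fields, so $\nu^{\rm hk}$ also transforms as a vector field. Thus $\Phi$ maps virtual orbits to virtual orbits, and it preserves parallel transport because it is an isometry. Any factor of the new diffusion matrix has the form $G'\circ\Phi=(\partial\Phi)GO$ with $O(x)$ orthogonal. The unitary map $u\mapsto(O^\top u)\circ\Phi^{-1}$ then carries $w$ and $U_s$ to their counterparts, and leaves Eq. (12) unchanged.

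For (c), Eq. (13) shows that $y_s/s\to\mathsf F(\{0\})w$ in $\mathcal H$ as $s\to\infty$. For constant $G$, we also have $y_s/s=G^{-1}(x_s-x)/s\to0$ in probability, because $x_s$ and $x$ both have density $p$. Hence $\sigma^{\rm dr}=0$. Moreover, $U_s$ then acts on each element separately, so the construction applies to each element of $w$.

For (d), the $u_k$ are orthogonal and $y_s=\sum_k(e^{2\pi\mathrm i\chi_ks}-1)u_k$. The stated measure therefore satisfies Eq. (10). It is symmetric because $\sum_ku_k$ is real, so it equals $J$ by uniqueness. The choices $u_k=G^{-1}\mathsf F_k(x-\bar x)$ and, for $\chi_k\ne0$, $u_k=G^{-1}m_k$ give the two versions of Eq. (4). ∎

### C. Interpretation of the decomposition

Equation (10) is the spectral representation of a process with stationary increments [13]. It identifies $J$ as the power spectrum of the normalized displacement, and defines it from the motion alone. Equation (11) says that a unit of intensity at frequency $\chi$ costs $(2\pi\chi)^2$, whether it belongs to a sharp line or to a continuum. The term $\sigma^{\rm dr}$ is the cost of a steady drift of $y_s$.

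The finite measure $\sigma^{\rm hk}(d\chi)$ will be called the *dissipation spectrum*. Property (b) extends the invariance under linear maps proved in Ref. [2]. For example, a smoothly invertible nonlinear distortion by a sensor does not change the dissipation assigned to any band.

## V. Generic absence of discrete oscillatory modes

### A. Result

We now keep $D$ and the current fixed, up to normalization, and vary the density. For $0\le r\le\infty$, let $C_b^r$ be the space of real functions on $\mathbb R^d$ with bounded continuous derivatives up to order $r$. For noninteger $r$ this is the Hölder space, and for $r=\infty$ it has its usual Fréchet topology. For $\tau$ in the open set $\mathcal T_r=\{\tau\in C_b^r:\inf\tau>0\}$, put

$$
p_\tau=\frac{\tau p}{\langle\tau\rangle},\qquad \nu_\tau^{\rm hk}=\frac{\nu^{\rm hk}}{\tau}. \tag{14}
$$

This pair again satisfies (A1)–(A3). For $r\ge1$ it is produced by the force

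$$
f_\tau=f+(\tau^{-1}-1)D^{-1}\nu^{\rm hk}+\nabla\ln\tau, \tag{15}
$$

since the corresponding local mean velocity is $\nu^{\rm ex}+\nu^{\rm hk}/\tau$. In particular, steady states remain steady states. For $r<1$ our statement concerns the pair (14) itself.

An *ergodic component of positive probability* is an invariant set of positive probability that cannot be split into two such sets.

**Theorem 2.** *Assume (A1)–(A3) and one of the following conditions.*

*(i) The flow $\varphi_s$ has no ergodic component of positive probability, and $0\le r\le\infty$.*

*(ii) $0\le r<(d-1)/2$.*

*Then, for all $\tau$ in a dense $G_\delta$ subset of $\mathcal T_r$, the system (14) has no discrete oscillatory mode, and its intensity $J$ has no atom. If $G$ is constant, its whole dissipation spectrum is atomless.*

*The hypothesis on the flow in (i) holds for every system with $d=2$, and for every linear Gaussian system with constant $G$.*

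Thus an arbitrarily small smooth perturbation removes every line from the decomposition of Ref. [2].

Equation (14) is a time change of the virtual flow. It is known that ergodic flows can be made weakly mixing or mixing by measurable or continuous time changes [14,15]. Generic smooth time changes of Liouville translation flows are also weakly mixing [16]. Theorem 2 needs neither ergodicity nor an arithmetic condition, and it includes the transport $R_s$.

### B. Derivation

The proof has two parts. We first show that a mode of a generic system would survive every small perturbation, which forces different orbits to accumulate almost the same phase. We then construct perturbations that give different orbits different phases.

**Reformulation.** For $v\in C_b^0$, write

$$
S_sv(x)=\int_0^sv(x_{s'})\,ds',\qquad V_s^v=e^{-\mathrm iS_sv}\,U_s .
$$

These operators form a strongly continuous unitary group on $\mathcal H$, and

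$$
\|V^v_s-V^{v'}_s\|\le|s|\,\|v-v'\|_\infty. \tag{16}
$$

Let $K(v)$ be its space of fixed vectors, and $\Pi(v)$ the orthogonal projection onto $K(v)$.

The system (14) reaches $x_s$ at time $S_s\tau(x)$, with the same transport $R_s(x)$. Hence $u$ is one of its eigenvectors with angular frequency $\lambda$ if and only if $u\in K(\lambda\tau)$. Indeed, $s\mapsto S_s\tau(x)$ is bi-Lipschitz. By Fubini's theorem and strong continuity, both statements therefore mean that $R_s(x)u(x_s)=e^{\mathrm i\lambda S_s\tau(x)}u(x)$ for almost every $(x,s)$.

We use four facts.

- **(F1)** If $v_n\to v$ uniformly and $u_n\in K(v_n)$ converges weakly to $u$, then $u\in K(v)$. This follows from Eq. (16).
- **(F2)** For $h\in\mathcal H$, the function $v\mapsto\|\Pi(v)h\|$ is upper semicontinuous. By the mean ergodic theorem it equals $\inf_{L>0}\|L^{-1}\int_0^LV_s^vh\,ds\|$, an infimum of continuous functions.
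- **(F3)** For distinct constants $a$ and $a'$, the spaces $K(v+a)$ and $K(v+a')$ are orthogonal, being distinct eigenspaces of $V^v$.
- **(F4)** For fixed $\tau$, the spaces $K(\lambda\tau)$ are mutually orthogonal in $L^2(\tau p\,dx)$, being eigenspaces for the system (14). Bessel's inequality for $h/\tau$ in that space gives $\sum_\lambda\|\Pi(\lambda\tau)h\|^2<\infty$.

Let $h$ range over a countable dense subset of $\mathcal H$. Let $I$ range over the compact intervals in $\mathbb R\setminus\{0\}$ with rational endpoints. By (F2), each function

$$
M_{h,I}(\tau)=\max_{\lambda\in I}\|\Pi(\lambda\tau)h\|
$$

is upper semicontinuous on $\mathcal T_r$. By Baire's theorem, their common points of continuity form a dense $G_\delta$ set $\mathcal G$. We show that no $\tau\in\mathcal G$ has a discrete oscillatory mode.

**Lemma 2.** *Suppose that $\tau_0\in\mathcal G$ and $K(\lambda_0\tau_0)\ne\{0\}$ for some $\lambda_0\ne0$. Then there is a $\varphi_s$-invariant probability measure $\mu\ll p\,dx$, with $\mu(\{j=0\})=0$, that has the following property. For every $\eta>0$ there is a neighborhood $W$ of $0$ in $C_b^r$ such that*

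$$
\iint\cos\big[S_sg(x)-S_sg(x')\big]\,\mu(dx)\mu(dx')\ge1-\eta
\qquad\text{for all }g\in W\text{ and all }s. \tag{17}
$$

*Proof.* Choose $h$ in the countable set with $u_0=\Pi(\lambda_0\tau_0)h\neq0$. By (F4), we can choose $I$ so that $\lambda_0$ is the only maximizer in $M_{h,I}(\tau_0)$.

*The mode persists.* Let $\tau_n\to\tau_0$, let $\lambda_n\in I$ be maximizers, and put $u_n=\Pi(\lambda_n\tau_n)h$. Continuity of $M_{h,I}$ at $\tau_0$ gives $\|u_n\|\to\|u_0\|$. Take any subsequence along which $\lambda_n\to\lambda$ and $u_n\to u$ weakly. Then $\|u\|\le\|u_0\|$, and $u\in K(\lambda\tau_0)$ by (F1). Therefore

$$
\|u_0\|^2=\lim\,(h,u_n)=(\Pi(\lambda\tau_0)h,u)\le\|\Pi(\lambda\tau_0)h\|\,\|u_0\|.
$$

Uniqueness of the maximizer forces $\lambda=\lambda_0$, and equality in the Cauchy–Schwarz inequality forces $u=u_0$. It follows that $\lambda_n\to\lambda_0$ and that $u_n\to u_0$ in norm.

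*Its frequency is continuous.* Rescale so that $\|u_0\|=1$. Fix $0<\delta<\min(|\lambda_0|,1/2)$ with $4\delta^2\le\eta$. Take it so small that two vectors within distance $\delta$ of $u_0$ are never orthogonal, either in $\mathcal H$ or in $L^2(\tau p\,dx)$ with $\tau_0/2\le\tau\le2\tau_0$.

By persistence, $\tau_0$ has an open convex neighborhood $\mathcal N$, within these bounds, on which there is always a $\lambda$ with

$$
|\lambda-\lambda_0|\le\delta,\qquad \operatorname{dist}(u_0,K(\lambda\tau))\le\delta .
$$

By (F4) this $\lambda=\lambda(\tau)$ is unique. It is bounded, and its graph is closed by (F1) and weak compactness. Hence it is continuous.

*A constant restores the frequency.* Choose $a_0>0$ with $\tau_0\pm a_0\in\mathcal N$. By (F3), the continuous function $a\mapsto\lambda(\tau_0+a)$ is injective on $[-a_0,a_0]$. It is thus strictly monotone, and its two endpoint values lie on opposite sides of $\lambda_0$. The latter property persists when $\tau_0$ is replaced by $\tau_0+g/\lambda_0$, for all $g$ in a neighborhood $W$ of $0$. For each such $g$, the intermediate value theorem gives an $a$ with $\lambda(\tau_0+g/\lambda_0+a)=\lambda_0$.

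Put $v=\lambda_0\tau_0+g+\lambda_0a$. The group $V^v$ fixes a vector within distance $\delta$ of $u_0$, so $\|V_s^vu_0-u_0\|\le2\delta$ for all $s$. On the other hand, $V_s^vu_0=e^{-\mathrm i(S_sg+\lambda_0as)}u_0$. With $\mu=|u_0|^2p\,dx$, we obtain

$$
\Big|\int e^{\mathrm iS_sg}\,d\mu\Big|\ge1-2\delta^2 .
$$

Squaring gives Eq. (17).

Finally, $|u_0|$ is invariant because $R_s$ is orthogonal, so $\mu$ is invariant. On $\{j=0\}$ the eigenvalue equation reads $u_0=e^{\mathrm i\lambda_0\tau_0s}u_0$. Taking $s>0$ small gives $u_0=0$ there. ∎

We now assume that the hypothesis of Lemma 2 holds and derive a contradiction. Write $\operatorname{sinc}z=(\sin z)/z$.

**Case (i).** Let $g$ be smooth with compact support. Choose $\epsilon>0$ such that $\xi g\in W$ for $|\xi|\le\epsilon$. Averaging Eq. (17) over $\xi$ gives

$$
\iint\operatorname{sinc}\big(\epsilon[S_sg(x)-S_sg(x')]\big)\,\mu(dx)\mu(dx')\ge1-\eta .
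$$

By Birkhoff's theorem, $S_sg/s$ converges almost everywhere to a function $\bar g$. The integrand tends to zero wherever $\bar g(x)\ne\bar g(x')$, so this event has probability at most $\eta$. Since $\eta$ is arbitrary, $\bar g$ is constant $\mu$-almost everywhere.

Such functions $g$ are dense in $L^2(\mu)$, so $\mu$ is ergodic. Hence $\{u_0\neq0\}$ is an ergodic component of positive probability, which contradicts (i).

**Case (ii).** Here $d\ge2$. The preceding argument still shows that $\mu$ is ergodic. The invariant function $|u_0|$ is then constant on $\{u_0\ne0\}$, so $\mu$ has a locally bounded Lebesgue density.

Take a point in the support of $\mu$ at which $j\ne0$. Choose smooth flow-box coordinates $(z,\theta)\in(-3,3)^{d-1}\times(-3,3)$ centered there, in which $j$ is a constant multiple of $\partial_\theta$. Let $Q=[-1,1]^d$ in these coordinates, and $m=\mu(Q)>0$.

Choose smooth functions $\psi$ and $\beta$ with values in $[0,1]$ as follows. The function $\psi$ equals $1$ on $[-\frac12,\frac12]^{d-1}$ and has compact support in $(-1,1)^{d-1}$. The function $\beta$ equals $1$ on $[-2,2]$ and has compact support in $(-3,3)$. For a large integer $N$, and $n\in\mathbb Z^{d-1}$ with $|n|_\infty\le N$, put

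$$
g_n=\psi(Nz-n)\beta(\theta),\qquad \ell_n(x)=S_sg_n(x)\ge0 .
$$

The supports of the $g_n$ are thin tubes with bounded overlap. Thus there are constants independent of $N$ such that

$$
\Big\|\sum_n\xi_ng_n\Big\|_{C_b^r}\le C_1N^r\quad(|\xi_n|\le1),\qquad
\sum_n\Big(\int g_n\,d\mu\Big)^2\le C_2N^{1-d}. \tag{18}
$$

For noninteger $r$, the first bound follows from the integer cases by interpolation.

The sets $Q_n=\{|Nz-n|_\infty\le\frac12,\ |\theta|\le1\}$ cover $Q$. The speed is bounded on compact sets. Hence there is an $s_0>0$, independent of $N$, such that an orbit through a point of $Q_n$ stays in $\{g_n=1\}$ for time $s_0$ in both directions. For $s\ge s_0$, we therefore have $\ell_n\ge s_0$ whenever $S_s\mathbf 1_{Q_n}>0$. Also $\ell_n\ge S_s\mathbf 1_{Q_n}$, so

$$
\sum_n\ell_n(x)^2\ge s_0\,S_s\mathbf 1_Q(x). \tag{19}
$$

Now set $s=s_0mN^{d-1}/(16C_2)$, and draw $x$ and $x'$ independently from $\mu$. By ergodicity, $S_s\mathbf 1_Q(x)\ge ms/2$ with probability tending to one as $N\to\infty$. By invariance and Eq. (18), the mean of $\sum_n\ell_n(x)\ell_n(x')$ is at most $C_2s^2N^{1-d}=s_0ms/16$. By Markov's inequality, this sum is at most $s_0ms/8$ with probability at least $1/2$. Together with Eq. (19), these bounds give

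$$
\sum_n[\ell_n(x)-\ell_n(x')]^2\ge\frac{s_0ms}{4}
\qquad\text{with probability at least }\tfrac12-o(1). \tag{20}
$$

Apply Lemma 2 with $\eta=1/4$. By Eq. (18), there is an $\epsilon>0$, independent of $N$, such that $g=\epsilon N^{-r}\sum_n\xi_ng_n$ lies in $W$ whenever all $|\xi_n|\le1$. Averaging Eq. (17) over independent uniform $\xi_n\in[-1,1]$ gives

$$
\frac34\le\iint\prod_n\operatorname{sinc}\zeta_n\,d\mu\,d\mu
\le\iint\Big(1+\frac13\sum_n\zeta_n^2\Big)^{-1/2}d\mu\,d\mu, \tag{21}
$$

where $\zeta_n=\epsilon N^{-r}[\ell_n(x)-\ell_n(x')]$. The second step uses the elementary bound $\operatorname{sinc}^2\zeta\le(1+\zeta^2/3)^{-1}$.

On the event in Eq. (20), $\sum_n\zeta_n^2$ is at least a positive constant times $N^{d-1-2r}$. This diverges by (ii). The upper limit of the right-hand side of Eq. (21) is therefore at most $1/2$, a contradiction.

**Remaining assertions.** By Eq. (12), an atom of $J$ would produce a discrete oscillatory mode. For constant $G$, Theorem 1(c) also excludes an atom at zero.

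Suppose that $\Psi$ is a smooth conserved quantity with $\nabla\Psi\ne0$ wherever $j\ne0$. On an ergodic component of positive probability, $j\neq0$ almost everywhere and $\Psi$ is constant almost everywhere. This is impossible, because the regular part of a level set has zero volume. For $d=2$ we take the stream function, defined by $j=(-\partial_2\Psi,\partial_1\Psi)$. For a linear Gaussian system we take $\Psi=(x-\bar x)^\top\Sigma^{-1}(x-\bar x)$. It is conserved because $\nu^{\rm hk}$ is an antisymmetric matrix times $\Sigma^{-1}(x-\bar x)$ [2]. This proves Theorem 2. ∎

## VI. Examples

Both examples are planar steady states. We write $x^\perp=(-x_2,x_1)^\top$.

### A. Example 1: Amplitude-dependent frequency

We add a nonlinearity to the first example of Ref. [2]. Let $D=T\mathbb 1$ and

$$
Df=-kx+(a+c|x|^2)\,x^\perp,\qquad a,c,k,T>0 .
$$

The steady state is Gaussian with covariance $(T/k)\mathbb 1$, and $\nu^{\rm hk}=(a+c|x|^2)x^\perp$. Each circle rotates with angular frequency $\omega=a+c|x|^2$, so

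$$
\langle|y_s|^2\rangle=\big\langle T^{-1}|x|^2\,4\sin^2(\omega s/2)\big\rangle .
$$

The variable $|x|^2$ is exponentially distributed with mean $2T/k$. Put $\Delta=2cT/k$ and combine the frequencies $\chi=\pm\omega/2\pi$. Equations (10) and (11) give

$$
\sigma^{\rm hk}=\int_a^\infty\omega^2\,\frac{2(\omega-a)}{k\Delta^2}\,e^{-(\omega-a)/\Delta}\,d\omega
=\frac2k\,(a^2+4a\Delta+6\Delta^2). \tag{22}
$$

For every $c>0$ the dissipation spectrum has a density, and discrete modes contribute nothing. As $c\to0$ it contracts to the line of weight $2a^2/k$ found in Ref. [2].

### B. Example 2: Linear force with state-dependent noise

Let $f=-x+ax^\perp$ with $a>0$, and let $D^{-1}=\mathbb 1+xx^\top$. The steady state is the standard Gaussian, $\nu^{\rm hk}=ax^\perp$, and $\sigma^{\rm hk}=2a^2$.

Here $x$ is exactly the sum of two Koopman eigenfunctions $m_\pm=(x\mp\mathrm ix^\perp)/2$, with angular frequencies $\pm a$. Each has

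$$
\langle m_\pm^*D^{-1}m_\pm\rangle=\tfrac14\langle2|x|^2+|x|^4\rangle=3 .
$$

Equation (4) would therefore give $6a^2$, three times the correct value. It fails because the two modes are not orthogonal for the weight $D^{-1}(x)$.

In polar coordinates the metric is $(1+\rho^2)d\rho^2+\rho^2d\vartheta^2$. The circle $|x|=\rho$ has geodesic curvature $1/(\rho\sqrt{1+\rho^2})$ and is traversed with speed $a\rho$. Thus $y_s$ moves on a circle of squared radius $\rho^2(1+\rho^2)$, with angular frequency $a/\sqrt{1+\rho^2}$. We have $\sigma^{\rm dr}=0$, and Eq. (11) reads

$$
\sigma^{\rm hk}=\Big\langle\frac{a^2}{1+\rho^2}\cdot\rho^2(1+\rho^2)\Big\rangle=2a^2 .
$$

## VII. Relation to measured oscillations

### A. Result

We now consider smooth steady states and write $b=Df$. In addition to (A1)–(A3), we assume that $\langle|G^{-1}b|^2\rangle$ and $\langle|\nabla\cdot b|\rangle$ are finite. The virtual velocity then differs from $b$ by an amount fixed by the mean contraction rate:

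$$
\langle|G^{-1}(\nu^{\rm hk}-b)|^2\rangle=\gamma,\qquad\gamma:=-\langle\nabla\cdot b\rangle. \tag{23}
$$

This is a standard type of identity for the Fisher information of a stationary density [17]. We prove it in Appendix B.

A *filter* is a finite complex measure $\kappa$ on $[0,L]$ with total mass zero. We write $|\kappa|$ for its total variation norm, and $\hat\kappa(\chi)=\int e^{2\pi\mathrm i\chi s}\kappa(ds)$ for its frequency response.

**Theorem 3.** *Consider steady states satisfying these assumptions.*

*(a) Let $G$ be constant. Suppose that, for some $\Lambda>0$ and all $x,x'$,*

$$
(x-x')^\top D^{-1}[b(x)-b(x')]\le\Lambda\,|G^{-1}(x-x')|^2 .
$$

*Let $X_s$ be the stationary Langevin process, and let $\mathcal P(\kappa)=\mathbb E|\int G^{-1}X_s\,\kappa(ds)|^2$ be its measured band power. Then every filter satisfies*

$$
\left|\sqrt{\mathcal P(\kappa)}-\Big(\int|\hat\kappa|^2\,dJ\Big)^{1/2}\right|
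\le|\kappa|\left[\Big(2d+\frac\gamma\Lambda\Big)\frac{e^{3\Lambda L}-1}{3\Lambda}\right]^{1/2}. \tag{24}
$$

*(b) Let $G=\sqrt\varepsilon\,G_0(x)$, with $b$ fixed, and put $w_0=G_0^{-1}b$. Suppose that the flow $\varphi^0_s$ of $b$ exists for all $s\ge0$. Suppose also that the steady states converge weakly to a probability measure $\mu_0$ as $\varepsilon\to0$, and that the averages of $|w_0|^4+|\nabla\cdot b|$ stay bounded. Then $\varepsilon\sigma^{\rm hk}(d\chi)$ converges weakly to the symmetric measure whose Fourier transform for $s\ge0$ is*

$$
C_0(s)=\int w_0(x)^\top R_s^0(x)\,w_0(\varphi_s^0x)\,\mu_0(dx), \tag{25}
$$

*where $R^0_s$ is the transport along $\varphi^0_s$. If $\mu_0$ is carried by a cycle of period $P$, the limit is concentrated on the frequencies*

$$
\chi=\frac{n+\alpha_l}{P},\qquad n\in\mathbb Z,\quad l=1,\dots,d, \tag{26}
$$

*where the $e^{2\pi\mathrm i\alpha_l}$ are the eigenvalues of $R_P^0$ on the cycle.*

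For a given filter, the bound (24) depends only on $d$, $\Lambda$ and $\gamma$. For fixed values of these, the relative error is small when the oscillation is large compared with the noise. For constant noise, Eq. (26) gives the ordinary harmonics of the cycle. State-dependent noise shifts them by a geometric phase.

### B. Derivation

Put $e=\nu^{\rm hk}-b$.

(a) Start the virtual dynamics at $X_0$, and set $Z_s=G^{-1}(X_s-x_s)$. Then

$$
dZ_s=G^{-1}[b(X_s)-b(x_s)-e(x_s)]\,ds+\sqrt2\,dB_s,\qquad Z_0=0 .
$$

By Itô's formula and Young's inequality, the drift of $|Z_s|^2$ is at most

$$
3\Lambda|Z_s|^2+\Lambda^{-1}|G^{-1}e(x_s)|^2+2d .
$$

By Lemma 1 and Eq. (23), the middle term has mean $\gamma/\Lambda$. Localization and Fatou's lemma, applied to $e^{-3\Lambda s}|Z_s|^2$, give

$$
\mathbb E|Z_s|^2\le\Big(2d+\frac\gamma\Lambda\Big)\frac{e^{3\Lambda s}-1}{3\Lambda}.
$$

Since $\kappa$ has zero mass, $\int G^{-1}x_s\,\kappa(ds)=\int y_s\,\kappa(ds)$. By Eq. (13) and $\sigma^{\rm dr}=0$, its mean square is $\int|\hat\kappa|^2dJ$. Minkowski's inequality now yields Eq. (24).

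(b) Equation (23) gives $\langle|G_0^{-1}e|^2\rangle=\varepsilon\gamma\to0$. The Fourier transform of $\varepsilon\sigma^{\rm hk}(d\chi)$ therefore equals

$$
\big\langle w_0(x)^\top R_s(x)\,w_0(x_s)\big\rangle+o(1). \tag{27}
$$

The pair $(x_s,R_s)$ solves $\dot x=b+G_0q$ and $\dot R=R\,\Omega[\dot x]$, where $q_s=(G_0^{-1}e)(x_s)$ and $\Omega$ does not depend on $\varepsilon$. For fixed $s\ge0$, the mean of $\int_0^s|q|$ is at most $s\sqrt{\varepsilon\gamma}$, which tends to zero.

For initial points in a compact set, the solutions with $q=0$ stay in a compact set up to time $s$. Gronwall's inequality on a neighborhood of that set shows that the perturbed solutions approach them uniformly as $\int_0^s|q|\to0$. The steady states are tight. Hence $(x,x_s,R_s)$ converges in law to $(x,\varphi_s^0x,R_s^0)$ with $x\sim\mu_0$. In particular, $\mu_0$ is invariant under $\varphi_s^0$.

The variable averaged in Eq. (27) is bounded in $L^2$, by the fourth-moment assumption. Its mean therefore converges to $C_0(s)$. The function $C_0$ is continuous by the argument following Eq. (8). Lévy's continuity theorem gives the weak convergence.

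On a cycle, fix a point $x$ and put $v(s)=R_s^0(x)w_0(\varphi_s^0x)$. Then

$$
v(s+P)=R_P^0(x)\,v(s),\qquad C_0(s)=\frac1P\int_0^Pv(s')^\top v(s'+s)\,ds' .
$$

In an orthonormal eigenbasis of $R_P^0(x)$, the $l$-th component of $v$ is $e^{2\pi\mathrm i\alpha_ls/P}$ times a $P$-periodic function. Parseval's identity gives Eq. (26). ∎

## VIII. Discussion

### A. Significance of the continuous decomposition

The rule that dissipation equals squared frequency times intensity needs neither linearity, Gaussianity, discrete modes nor constant noise. The sum becomes an integral, and state-dependent noise adds parallel transport and a possible drift term. By Theorem 2, the weight of an individual mode is fragile. The natural quantity to report is the dissipation in a frequency band, as was done for neural data in Ref. [2].

Theorem 2 does not make finite-mode computations useless, since discrete measures can approximate an atomless one weakly. The numerical method of Ref. [3] analyzes single virtual trajectories and then averages over them. By Birkhoff's theorem, the velocity autocorrelations of single trajectories average to $(w,U_sw)$. The dissipation spectrum is thus the exact object that such a procedure targets. In Example 1, each trajectory has one frequency while the average has a density.

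### B. Limitations

Our results concern overdamped diffusions, and do not cover inertia or jumps. Theorem 2 is a generic statement, so it does not settle whether a particular model has discrete modes.

For flows with an ergodic component of positive probability, we prove genericity only for $r<(d-1)/2$. In three dimensions this allows only Hölder perturbations of the density. We do not know whether the threshold is optimal. On a torus some restriction is necessary, because smooth time changes of Diophantine translation flows keep a discrete spectrum [18].

### C. The excess entropy production rate of Gaussian processes

For linear Gaussian systems with constant noise, Ref. [2] also expands the excess rate $\sigma^{\rm ex}=\sigma-\sigma^{\rm hk}$. Write $\nu^{\rm ex}=\dot{\bar x}+DH(x-\bar x)$ with $H$ symmetric, and $DH=\sum_k\tilde\lambda_k\tilde{\mathsf F}_k$. That expansion retains cross terms $\tilde\lambda_k\tilde\lambda_l\operatorname{tr}[D^{-1}\tilde{\mathsf F}_k\Sigma\tilde{\mathsf F}_l^\top]$, and for this reason is not regarded there as a mode decomposition.

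These terms can be made to vanish. The matrix $DH$ is self-adjoint for the inner product $D^{-1}$. Choosing its eigenvectors orthonormal for this inner product gives $\tilde{\mathsf F}_l^\top D^{-1}\tilde{\mathsf F}_k=0$ for $k\ne l$. Therefore

$$
\sigma^{\rm ex}=|G^{-1}\dot{\bar x}|^2+\sum_k\tilde\lambda_k^2\,\|G^{-1}\tilde{\mathsf F}_k\Sigma^{1/2}\|_{\rm HS}^2 .
$$

In this case the total entropy production rate splits into nonnegative contributions from translation, stretching and oscillation.

## Appendix A: Proof of Lemma 1

The solutions of Eq. (5) are those of the smooth equation $dx/d\theta=j(x)$, reparametrized by $ds=p\,d\theta$. They are therefore unique.

Points with $j=0$ are fixed. Near any other point, choose coordinates $(z,\theta)$ with $j=\partial_\theta$. Since $\nabla\cdot j=0$, the volume element has the form $\varrho(z)\,dz\,d\theta$. Replacing $\theta$ by $s=\int p\,d\theta$ turns $p\,dx$ into $\varrho(z)\,dz\,ds$, and turns the flow into a translation. Covering orbit segments by finitely many such charts shows that $\varphi_s$ is a measure-preserving injection on its domain.

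To show that this domain has full measure, we bound the mean distance travelled, as is done for Bohmian trajectories in Ref. [19]. Let $s_+(x)$ be the forward lifetime of the solution. For every $L>0$,

$$
\Big\langle\int_0^{\min(L,s_+)}|w(x_s)|\,ds\Big\rangle\le L\,\langle|w|\rangle\le L\sqrt{\sigma^{\rm hk}} .
$$

The inner integral is the length of the orbit in the metric $D^{-1}$. A solution with a finite lifetime leaves every compact set, so it has infinite length by completeness. Hence $s_+>L$ almost everywhere. The same argument applies backward in time. ∎

## Appendix B: Derivation of Eq. (23)

In a steady state, $\nu^{\rm hk}=\nu$ and $\nu-b=-D\nabla\ln p$. Thus $G^\top\nabla\ln p$ is square integrable, and both $b\cdot\nabla\ln p$ and $\nu\cdot\nabla\ln p$ are integrable with respect to $p$.

Let $c_n(x)=\max\{0,1-\operatorname{dist}(0,x)/n\}$, with the distance taken in the metric $D^{-1}$. By completeness, $c_n$ has compact support. Moreover, $c_n\to1$ and $|G^\top\nabla c_n|\le1/n$ almost everywhere. Letting $n\to\infty$ in $\int\nabla\cdot(c_npb)\,dx=0$ gives $\langle b\cdot\nabla\ln p\rangle=\gamma$.

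Next, put $h_L(u)=L\arctan(u/L)$ and consider $\int\nabla\cdot[c_nh_L(\ln p)\,p\nu]\,dx=0$. Using $\nabla\cdot(p\nu)=0$, and letting first $n\to\infty$ and then $L\to\infty$, we obtain $\langle\nu\cdot\nabla\ln p\rangle=0$. Consequently,

$$
\langle|G^{-1}(\nu-b)|^2\rangle=-\langle(\nu-b)\cdot\nabla\ln p\rangle=\gamma .\qquad∎
$$
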